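# The exact complexity of operating, reinforcing and booking a gas transmission network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of three feasibility problems for stationary networks made of pipes only, where the potential drop along a pipe is proportional to a fixed rational power $r>1$ of the flow. Deciding whether a network can operate within its supply and pressure bounds is complete for $\exists\mathbb R$, the class defined by the existential theory of the reals. So is deciding whether it can be made to operate by adding pipes of free diameter on given routes. Deciding whether a booking of entry and exit capacities is feasible is complete for the complementary class $\forall\mathbb R$. These results hold with identical existing pipes and the same pressure range at all nodes. For the Weymouth law $r=2$, we also characterize the optimal operating cost as a function of some of the diameters. Up to an additive constant, it can be any bounded lower semicontinuous function with compact domain whose graph is semialgebraic over $\mathbb Q$.

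*Keywords:* Gas transmission networks; Optimal value function; Computational complexity; Existential theory of the reals

## 1. Introduction

We consider the two-stage problem in which pipe diameters $D$ are chosen first and the resulting gas network is then operated at least cost $Q(D)$. This problem led De Wolf and Smeers (2021) to study the generalized gradient of the value of a linear program with respect to its matrix. They apply their formula to a piecewise linearization of the flow equation. Our object is the nonlinear model itself: how difficult is it, and which functions $Q$ does it produce?

Several problems on such networks are known to be NP-hard. This leaves open whether they are combinatorial problems, like their piecewise linearizations, or as hard as arbitrary systems of polynomial equations. We show that they are as hard as the latter. For every rational flow exponent $r>1$, with identical existing pipes and a common pressure range, we prove the following.

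- Feasibility of the operating problem is $\exists\mathbb R$-complete. This holds with a single consumer, and it also holds on planar networks with many consumers (Theorem 5.1).
- Feasibility of the reinforcement problem is $\exists\mathbb R$-complete with one supplier, two consumers and no budget constraint (Theorem 5.2).
- Feasibility of a booking, the test on which the European entry-exit market relies, is $\forall\mathbb R$-complete with a single exit (Theorem 5.3).

Unless $\mathrm{NP}=\exists\mathbb R$, the first two problems therefore have no exact mixed-integer linear formulation computable in polynomial time. For $r=1$, the operating and booking problems are polynomial. For $r=2$, we further show that $Q$ has no structure beyond semicontinuity and semialgebraicity (Section 6).

The main tool is a pair of terminals that turns a single pressure difference into exact conditions on the pressures at arbitrarily many nodes. It needs no valve or compressor.

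Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 builds networks that solve systems of equations. Section 5 proves the complexity results, and Section 6 applies the construction to the operating cost. Section 7 concludes.

## 2. Complexity and value functions of pipe network problems

When all supplies and diameters are fixed, the flows solve a convex program (Collins et al., 1978). The problems with variable diameters and variable supplies were studied by De Wolf and Smeers (1996, 2000). Yates, Templeman and Boffey (1984) proved that choosing diameters from a discrete catalogue is NP-hard. Groß et al. (2019) reduced a network with one source and one sink to a single pipe, and proved NP-hardness when switches are allowed. Groß, Pfetsch and Skutella (2018) obtained NP-hardness for sequences of stationary flows.

Labbé, Plein and Schmidt (2020) characterized feasible bookings by maximal potential differences. They gave polynomial algorithms for linear flows and for trees, and Labbé et al. (2021) added the case of a single cycle. The result closest to ours is that of Thürauf (2022). By a reduction from Partition, he proved that maximizing a potential difference is NP-hard and that booking feasibility is coNP-hard. To our knowledge, no completeness result was known for the three nonlinear problems considered here.

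Concerning value functions, Boveroux et al. (2026) proved that optimizing the value of a linear program over one matrix parameter is NP-complete. Bolte et al. (2024) showed that polynomial bilevel programs represent very general semialgebraic functions. Their programs may contain arbitrary polynomials, whereas we have only the flow equation. Universality statements of this kind go back to Mnëv (1988).

We borrow three ideas from the theory of $\exists\mathbb R$. The starting problem is that of Abrahamsen, Adamaszek and Miltzow (2022). Miltzow and Schmiermann (2024) showed that a curved constraint can replace squaring on doubly exponentially small numbers. Proposition 4.1 adapts their method and adds the error bound that we need. Passing from equations to a strict inequality through a very small term is also a known device (see Schaefer and Štefankovič, 2024).

## 3. Basic definitions and properties

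Fix a rational $r>1$, and put $\beta=1/r$ and $\psi(t)=\operatorname{sign}(t)|t|^\beta$. The function $\psi$ is increasing, is Lipschitz away from $0$, and satisfies $|\psi(t)-\psi(t')|\le 2|t-t'|^\beta$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $r$.

A network is a finite graph, possibly with parallel pipes. A *state* assigns a potential $\pi_i$ to each node. It determines the flow in each pipe $a=(i,j)$ by

$$\operatorname{sign}(f_a)|f_a|^r=k_a(\pi_i-\pi_j).\tag{1}$$

The *supply* $s_i$ is the net flow leaving node $i$. A *transit node* is required to have zero supply.

In the Weymouth model, $r=2$, the potential is the squared pressure, and $k_a=K_a^2D_a^5$. Given prices $c_i$, the operating cost is

$$Q(D)=\min\Big\{\sum_i c_is_i:\ \underline s_i\le s_i\le\overline s_i,\ \ \underline\pi_i\le\pi_i\le\overline\pi_i\ \text{ for all } i\Big\},\tag{2}$$

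with $Q(D)=+\infty$ when no state is feasible. Only differences of potentials enter (1), so the bounds may be shifted together. For instance, the range $[0,12]$ used below represents pressures between 2 and 4.

**Definition 3.1.** The following problems have rational data.

- *Transmission.* Does some state satisfy the bounds in (2)?
- *Reinforcement.* Can the coefficients $k_a\ge0$ of some designated candidate pipes be chosen so that such a state exists?
- *Booking.* The network is connected, and some nodes are entries or exits with capacities $q_i$. A *nomination* is a vector $s$ of sum zero, with $0\le s_i\le q_i$ at entries, $-q_i\le s_i\le0$ at exits, and $s_i=0$ elsewhere. Is every nomination the supply vector of a state within the potential bounds?

**Proposition 3.1.** *In a connected network with all $k_a>0$, every vector of sum zero is the supply vector of a state, unique up to an additive constant.*

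**Proof.** See Collins et al. (1978). □

**Proposition 3.2.** *Let $\pi,\pi'$ be states with supplies $s,s'$, in a network with all $k_a>0$. Let $M$ be the set of nodes that maximize $\pi'-\pi$. Then $s_i'\ge s_i$ for $i\in M$, strictly if $i$ has a neighbour outside $M$.*

**Proof.** No flow leaving $i$ decreases, and the flow towards a neighbour outside $M$ increases. □

**Definition 3.2.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability over $\mathbb R$ of a Boolean combination of integer polynomial equations and inequalities. It contains NP. The class $\forall\mathbb R$ consists of the complementary problems.

Since $r$ is a fixed rational, Transmission and Reinforcement belong to $\exists\mathbb R$. By Proposition 3.1, a booking is infeasible exactly when the state of some nomination has $\pi_i-\pi_j>\overline\pi_i-\underline\pi_j$ for some $i,j$. Hence Booking belongs to $\forall\mathbb R$. Only hardness remains to be proved.

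An *inversion system* $\Phi$ has variables $a_j\in[1/2,2]$ and equations of the forms $a_j=1$, $a_j+a_k=a_l$ and $a_ja_k=1$. Its size $N$ is the total number of variables and equations.

**Proposition 3.3.** *(a) Solvability of inversion systems is $\exists\mathbb R$-complete. (b) If $\Phi$ is unsolvable, the sum of its squared residuals is at least $2^{-2^{CN}}$ at every point of the box.*

**Proof.** Part (a) is due to Abrahamsen, Adamaszek and Miltzow (2022). In (b), the sum is a positive polynomial on the box, of degree at most 4, with integer coefficients of absolute value at most $4N$. The bound is a special case of Theorem 1 of Jeronimo, Perrucci and Tsigaridas (2013). □

**Definition 3.3.** A *link of type $(f,\Delta)$* carries the flow $f\,\psi(t/\Delta)$ under a potential difference $t$.

For positive integers $f$ and $\Delta$, such a link is realized by $f$ parallel paths, each made of $\Delta$ pipes with $k_a=1$. The inner nodes are transit nodes. Their potentials lie between those of the two ends, so they respect any common range.

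In Section 5, all $\Delta$ are integers, all $f$ have a common denominator that depends only on $r$, and both are polynomially bounded. Multiplying every $f$ and every supply bound by this denominator leaves the feasible potentials unchanged. Those networks can therefore be built from polynomially many identical pipes.

## 4. Networks that solve systems of equations

Put

$$\rho=\min(1/2,1/r),\qquad I=[1-\rho,1+\rho],\qquad G(X)=\Big(\frac{1+X^r}{2}\Big)^{1/r}.$$

**Definition 4.1.** A *reduced system* has unknowns $X_1,\dots,X_n$. Each equation is either linear or *curved*, that is, of the form $\sum_j\kappa_jG(X_j)=b$ with $\kappa_j\ge0$ and $b>0$. A *solution* is a point of $I^n$ that satisfies all equations. A *$\delta$-solution* is a point of $[1/4,7/4]^n$ that satisfies each of them with error at most $\delta$. The system is *simple* if every equation has at most $C$ terms and takes its coefficients from a finite set of rationals that depends only on $r$.

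**Proposition 4.1.** *From an inversion system $\Phi$ one can compute in polynomial time a simple reduced system, with a distinguished unknown $X_*$, such that:*

*(a) if $\Phi$ is solvable, the system has a solution with $1<X_*^r\le3/2$;*

*(b) otherwise it has no solution, and every $\delta$-solution with $\delta\le c$ satisfies $|X_*-1|\le C\delta$.*

**Proof.** We describe each unknown by its deviation $x=X-1$.

1. *A squaring block.* On $(0,\infty)$ the function $G$ is smooth and convex, with $G'>0$ and
$$G(1+x)=1+\tfrac12x+\tfrac{r-1}{8}x^2+O(|x|^3).$$
A *block* consists of three new unknowns $x,x^\circ,y$ and the equations
$$G(1+x)+G(1+x^\circ)=2,\qquad (r-1)y+2(x+x^\circ)=0.$$
For small $x$ they determine $x^\circ$ and $y=\gamma(x)$, where $\gamma$ is smooth and $\gamma(x)=x^2+O(|x|^3)$. Fix $x_0\in(0,\rho]$ such that, for $|x|\le x_0$,
$$|x^\circ|\le\rho,\qquad x^2/2\le\gamma(x)\le2x^2,\qquad|\gamma'(x)|\le1/2 .$$
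In a $\delta$-solution we have
$$y\ge-C\delta\ \text{ always},\qquad y=\gamma(x)+O(\delta)\ \text{ if }|x|\le x_0.\tag{3}$$
The first relation follows from $G(1+x)\ge1+x/2$. The second follows from $G'\ge c$ on $[1/4,7/4]$.

   To use $\gamma(L)$ for an affine expression $L$, we add a block and the equation $x=L$. To impose $L\ge0$, we add a block and the equation $y=L$. The latter can be satisfied whenever $0\le L\le\gamma(x_0)$.

2. *Two small numbers.* Fix a positive rational $\eta\le\min(1/32,x_0/2)$ with $(1+\eta)^r\le3/2$. Let $\ell$ be a sufficiently large constant multiple of $N$, and put $E=2^\ell$. Introduce unknowns satisfying
$$\varepsilon_0=\eta^2,\quad\tau_0=\eta^5,\quad\varepsilon_{k+1}=\gamma(\varepsilon_k),\quad\tau_{k+1}=\gamma(\tau_k)\qquad(0\le k<\ell).$$
Let $\varepsilon,\tau$ be the exact values of $\varepsilon_\ell,\tau_\ell$. By induction,
$$(\eta^2/2)^E\le\varepsilon\le(2\eta^2)^E,\qquad(\eta^5/2)^E\le\tau\le(2\eta^5)^E,$$
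and therefore
$$\varepsilon^3\le2^{-E}\tau,\qquad\tau\le2^{-E}\varepsilon^2.\tag{4}$$
In a $\delta$-solution with $\delta\le c$, each step multiplies the previous error by at most $1/2$ and adds $O(\delta)$. The inputs thus remain in $[-x_0,x_0]$, and
$$\varepsilon_\ell=\varepsilon+O(\delta),\qquad\tau_\ell=\tau+O(\delta).\tag{5}$$
We take $X_*=1+\tau_\ell$.

3. *The equations of $\Phi$.* For each variable $a_j$, introduce $x_j$ with $\varepsilon_\ell/2\le x_j\le2\varepsilon_\ell$. Replace the three kinds of equations by $x_j=\varepsilon_\ell$, by $x_j+x_k=x_l$, and by
$$-\tau_\ell\le\gamma(x_j+x_k)-\gamma(x_j-x_k)-4\gamma(\varepsilon_\ell)\le\tau_\ell.\tag{6}$$
If $a$ solves $\Phi$, take $x_j=\varepsilon a_j$. The middle term of (6) is $O(\varepsilon^3)$, so (6) holds by (4). All slacks are small enough for step 1. This proves (a).

4. *The unsolvable case.* Suppose that a $\delta$-solution has $\delta<\tau$. By (3) and (5), the numbers $a_j=x_j/\varepsilon$ satisfy the bounds and the linear equations of $\Phi$ up to $O(\tau/\varepsilon)$. Relation (6) gives $x_jx_k-\varepsilon^2=O(\tau+\varepsilon^3)$. By (4), the projection of $a$ on the box then satisfies every equation of $\Phi$ up to $O(2^{-E})$. For our choice of $\ell$, this contradicts Proposition 3.3(b). Hence $\delta\ge\tau>0$, and (5) gives $|\tau_\ell|\le C\delta$. □

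We now turn a reduced system into a network. For each $j$, add unknowns $\bar X_j,X_j^+,X_j^-$ and the equations

$$X_j+\bar X_j=2,\qquad X_j+X_j^+=1+\rho,\qquad\bar X_j+X_j^-=1+\rho.\tag{7}$$

Then $X_j\in I$ exactly when the two *slacks* $X_j^\pm$ are nonnegative. In each linear equation, substitute $2-\bar X_j$ for every $X_j$ with a negative coefficient. If the right-hand side is not positive, add a multiple of $X_j+\bar X_j=2$ for some $j$ occurring in the equation. Every equation $i$ now has coefficients $\kappa_{iv}\ge0$ and a right-hand side $b_i>0$, which we call its *load*.

The *core* has a node $v$ for each unknown and a node $w_i$ for each equation. The *level* of $w_i$ is $\omega_i=8$ if the equation is linear and $\omega_i=7$ if it is curved. Whenever $\kappa_{iv}>0$, a link of type $(\kappa_{iv},9-\omega_i)$ joins $v$ to $w_i$. We write $\pi_i$ for the potential of $w_i$, and we read the unknowns from a state by

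$$X_v=\psi(\pi_v-8).$$

**Proposition 4.2.** *(a) Every solution gives a state of the core with $\pi_i=\omega_i$ and $8\le\pi_v<11$, in which all flows towards the $w_i$ are nonnegative and $w_i$ receives $b_i$.*

*(b) Conversely, suppose that $\pi_i=\omega_i$ and $w_i$ receives $b_i$ for all $i$, and that the links leaving the slack nodes carry nonnegative flows. Then $(X_j)$ is a solution.*

*(c) Suppose that the system is simple, and that the hypotheses of (b) hold with errors at most $\delta\le c$ in the levels and in the flows received. Then $(X_j)$ is a $C\delta$-solution.*

**Proof.** When $\pi_i=\omega_i$, the flow from $v$ to $w_i$ is $\kappa_{iv}X_v$ for a linear equation. For a curved equation it is $\kappa_{iv}G(X_v)$, provided $X_v\ge0$. This proves (a), since $(1+\rho)^r<3$. It also proves (b), because (7) first forces $X_j\in I$.

In (c), Hölder continuity shows that (7) holds up to $O(\delta^\beta)$ and that $X_j^\pm\ge-\delta^\beta$. Hence $X_j,\bar X_j\in[1/4,7/4]$. The potential differences on the links of these nodes are then bounded away from zero, where $\psi$ is Lipschitz. All equations without slacks therefore hold up to $O(\delta)$. Eliminating the $\bar X_j$ gives the result. □

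It remains to hold the nodes $w_i$ at their levels without imposing individual bounds on them.

**Definition 4.2.** Let $h>0$. Consider nodes $w_i$ with loads $b_i>0$ and levels $\omega_i>h/2$, $\omega_i\ne h$. Put $\alpha_i=b_i/(2\omega_i-h)$. To *attach terminals of height $h$* is to add two nodes $z$ and $u$, and to join each $w_i$

- to $z$ by a link of type $(\alpha_i\omega_i,\ \omega_i)$;
- to $u$ by a link of type $(\alpha_i|\omega_i-h|,\ |\omega_i-h|)$.

If $\pi_z=0$, $\pi_u=h$ and $\pi_i=\omega_i$, then $w_i$ sends $\alpha_i\omega_i$ to $z$ and the signed flow $\alpha_i(\omega_i-h)$ to $u$. The total is $b_i$.

**Proposition 4.3.** *Suppose that all levels are below $h$, and that $u$ and $z$ have no other links. Let $u$ supply $e=\sum\alpha_i(h-\omega_i)$ and let $z$ consume $d=\sum\alpha_i\omega_i$. If all potentials lie in $[0,h]$, then $\pi_z=0$, $\pi_u=h$ and $\pi_i=\omega_i$ for all $i$.*

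**Proof.** For $t\ge0$ we have $\psi(t)\le1+\beta(t-1)$, with equality only at $t=1$. Adding the balances at $z$ and $u$ gives

$$\begin{aligned}h\sum_i\alpha_i&=\sum_i\alpha_i\Big[\omega_i\,\psi\Big(\frac{\pi_i-\pi_z}{\omega_i}\Big)+(h-\omega_i)\,\psi\Big(\frac{\pi_u-\pi_i}{h-\omega_i}\Big)\Big]\\&\le\sum_i\alpha_i\Big[\omega_i\,\psi\Big(\frac{\pi_i}{\omega_i}\Big)+(h-\omega_i)\,\psi\Big(\frac{h-\pi_i}{h-\omega_i}\Big)\Big]\le h\sum_i\alpha_i .\end{aligned}$$

Equality in the first inequality fixes $\pi_z$ and $\pi_u$. Equality in the second fixes every $\pi_i$. □

For example, take $r=2$, $h=12$, and one node of level 8 and load 4. At potential $t$ it can send at most $\sqrt{8t}$ to $z$ and receive at most $2\sqrt{12-t}$ from $u$. The sum reaches $d+e=12$ only at $t=8$. With many nodes, no node can make up for the deficit of another.

## 5. Complexity characterization

Throughout this section, $r>1$ is any fixed rational.

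**Theorem 5.1.** *Transmission is $\exists\mathbb R$-complete for networks of identical pipes with the potential range $[0,12]$ at every node, in each of the following cases:*

*(a) there is a single consumer, whose demand is fixed;*

*(b) the network is planar.*

**Proof.**

1. Take the core of the system of Proposition 4.1 and attach terminals of height 12. Fix the supply $e$ of $u$ and the demand $d$ of $z$ as in Proposition 4.3. The $w_i$ are transit nodes, and each unknown node has a supply in $[0,d]$.

   In a feasible state, Proposition 4.3 puts each $w_i$ at its level. It then sends $b_i$ to the terminals, so it receives $b_i$ from the core. Proposition 4.2(b) gives a solution of the reduced system. Conversely, a solution gives a feasible state by Proposition 4.2(a), since $\sum b_i\le d$. Together with Proposition 4.1, this proves (a).

2. For (b), note that the links of the curved equations and of the slacks form disjoint paths in the core. Draw these paths along a line, and place all other nodes on the same line. Draw the remaining links above it, with polynomially many crossings and two links at each crossing. These links enter linear equations, and their unknowns lie in $I$ at every solution.

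   Follow each link away from its unknown. Where links carrying $X$ and $X'$ cross, add unknowns $Z,\tilde X,\tilde X'$ and the linear equations
$$X+X'+2Z=4,\qquad\tilde X+X'+2Z=4,\qquad X+\tilde X'+2Z=4.$$
Continue the two links from $\tilde X$ and $\tilde X'$. The equations force $\tilde X=X$ and $\tilde X'=X'$, and they give $Z\in I$ when $X,X'\in I$. They can be drawn without crossings, with $Z$ at the centre and $X,X',\tilde X,\tilde X'$ in this cyclic order.

   Finally, attach a separate pair of terminals of height 12 to each equation node. These terminals are leaves, so the network is planar. Proposition 4.3 applies to each pair, and we conclude as in step 1. □

The fixed supply in (a) can be replaced by a price. Let $u$ supply any amount in $[0,e]$ at price 0, and give the other suppliers price 1. Deciding whether the optimal cost is at most $d-e$ is then $\exists\mathbb R$-complete.

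**Theorem 5.2.** *Reinforcement is $\exists\mathbb R$-complete with one supplier, two consumers, fixed supply and demands, identical existing pipes, and the potential range $[0,12]$ at every node.*

**Proof.** Start from the network of Theorem 5.1(a) and make the unknown nodes transit nodes. Add a node $T$ of fixed supply $\sum b_i$, with a candidate pipe to each unknown node.

Given a solution of the reduced system, set $\pi_T=11$. Since $\pi_v<11$, each candidate pipe can be sized to deliver the nonnegative flow required in Proposition 4.2(a).

Conversely, consider a feasible reinforced network. By Proposition 4.3, each $w_i$ is at its level and receives $b_i$. Suppose that a slack node $v$ sends a negative flow to its equation node. It must pass this gas on to $T$, so $\pi_T<\pi_v<8$. Every unknown node is then a transit node whose neighbours all have potential at most 8. Its own potential is thus at most 8. No node of level 8 can then receive its positive load, a contradiction. Proposition 4.2(b) therefore applies.

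This network has two suppliers, $u$ and $T$, and one consumer. Replacing $\pi$ by $12-\pi$ and $s$ by $-s$ gives the statement. □

With one supplier and only one consumer, enlarging a pipe never increases the potential drop between them (Calvert and Keady, 1993). The difficulty thus appears with the second consumer.

Bookings require a different argument. No supply can be fixed, a potential difference is maximized, and a violation is a strict inequality. We place the upper terminal *below* the equation nodes, which reverses the inequality of Proposition 4.3. One further node provides a very small gain.

**Theorem 5.3.** *Booking is $\forall\mathbb R$-complete for networks of identical pipes with a single exit and the same potential range at every node.*

**Proof.** We construct a booking that is infeasible exactly when $\Phi$ is solvable.

1. *Construction.* Let $\theta\in(0,1/3)$ be a sufficiently small rational that depends only on $r$. The constants $c,C$ below are independent of $\theta$. Take the core of the system of Proposition 4.1 and add two nodes:

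   - $w_0$, of level 2 and load $\theta$, joined to the node of $X_*$ by a link of type $(\theta,7)$;
   - $w_\infty$, of level 8 and load 13, with no link to the core.

   Attach terminals of height 3 to all the $w_i$, including these two. Thus $\alpha_0=\theta$, $\alpha_\infty=1$, and $c\le\alpha_i\le C$ for $i\ne0$. Put
$$g=1+\sum_i\alpha_i(\omega_i-3),\qquad d=g+\sum_i\alpha_i\omega_i .$$
Note that $g\ge\sum_{i\neq0}\alpha_i\ge1$. Join $u$ to $z$ by a link of type $(g,3)$.

   The only exit is $z$, with capacity $d$. The unknown nodes and $w_\infty$ are entries of capacity $d$. A last entry $o$, of capacity 1, is joined to $u$ by a link of type $(1,R)$. Every node has the range $[0,R+3]$.

   For any nomination, $z$ has the lowest potential, by Proposition 3.2 with $\pi'=0$. We normalize $\pi_z=0$. Flows run downhill and hence are acyclic, so no link carries more than $d$. Every node is within two links of $z$. We can therefore choose a polynomially bounded integer $R$ that exceeds the potential of every node other than $o$, for every nomination.

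   A nomination then fails exactly when $\pi_o=\pi_u+Rs_o^r>R+3$. Failure implies $\pi_u>3$. Conversely, $\pi_u>3$ together with $s_o=1$ implies failure.

2. *Estimates.* Suppose that $\pi_u=3$ and $\pi_i=t$. The flow from $w_i$ to $z$, minus its flow to $u$, is $\alpha_i\varphi_{\omega_i}(t)$, where
$$\varphi_\omega(t)=\omega\,\psi\Big(\frac t\omega\Big)-|\omega-3|\,\psi\Big(\frac{t-3}{|\omega-3|}\Big).$$
Direct computation gives
$$\varphi_\omega(\omega)=3,\qquad\varphi_\omega'(\omega)=0,\qquad\varphi_\omega''(\omega)=\frac{3\beta(1-\beta)}{\omega(\omega-3)}.$$

   Let $\omega\in\{7,8\}$. For $t>0$, $t\ne3$, the derivative has the sign of $|t-3|/(\omega-3)-t/\omega$. So $\varphi_\omega$ increases up to $3\omega/(2\omega-3)$, decreases from there to $\omega$, and increases afterwards. Moreover, $\varphi_\omega(0)=(\omega-3)^{1-\beta}3^\beta>3$. Hence
$$\varphi_\omega(t)-3\ge c\min\{1,(t-\omega)^2\}\qquad(t\ge0).\tag{8}$$
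The function $\varphi_2$ is nonnegative on $[0,\infty)$ and strongly concave on $[0,3]$. Hence
$$3-\varphi_2(t)\le C\min\{1,(t-2)^2\}\quad(t\ge0),\qquad3-\varphi_2(t)\ge c(t-2)^2\quad(2\le t\le\tfrac52).\tag{9}$$

3. *If $\Phi$ is solvable, some nomination fails.* For the moment, delete $o$ and inject its supply directly at $u$. Put $\pi_u=3$, and give the core the state provided by Propositions 4.1(a) and 4.2(a). The node of $X_*$ has potential $\pi_*\in(9,19/2]$. The balance at $w_0$ reads
$$\psi\Big(\frac{\pi_*-\pi_0}{7}\Big)=2\psi\Big(\frac{\pi_0}{2}\Big)+\psi(\pi_0-\pi_u).\tag{10}$$
The left side is the larger at $\pi_0=2$ and the smaller at $\pi_0=5/2$. Thus (10) has a solution $\pi_0=2+\xi$ with $0<\xi<1/2$.

   The flow from $w_0$ to $z$ exceeds $2\theta$ by at most $\theta\xi$. Lower $\pi_\infty$ from 8, by $O(\theta\xi)$, so as to cancel this excess. Then $z$ receives exactly $d$. By the definitions of $g$ and $\varphi$, the supply at $u$ is $1-\mu$, where
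$$\mu=\theta\big(3-\varphi_2(\pi_0)\big)-\big(\varphi_8(\pi_\infty)-3\big)\ge c\theta\xi^2-C\theta^2\xi^2>0 .$$
Also $\mu\le3\theta<1$. All entries have nonnegative supplies, and that of $w_\infty$ is close to 13.

   Now move the amount $\mu$ of supply from $w_\infty$ to $u$. This gives a nomination. Let $\pi'$ be its state, and let $M$ be as in Proposition 3.2. The node $w_\infty$ is not in $M$, since its supply decreased. Its neighbour $z$ is not in $M$, since its supply is unchanged. By connectedness, $M$ contains a node whose supply increased, and this must be $u$. Therefore $\pi_u'-\pi_z'>3$. The injection at $u$ is now 1, so the nomination fails once $o$ is restored.

4. *If $\Phi$ is unsolvable, no nomination fails.* Suppose that a nomination has $\pi_u=3+\zeta$ with $\zeta>0$. The capacities of $z$ and $o$ give
$$\sum_i\alpha_i\omega_i\,\psi\Big(\frac{\pi_i}{\omega_i}\Big)\le d-g\,\psi\Big(\frac{\pi_u}3\Big),\tag{11}$$
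$$\sum_i\alpha_i|\omega_i-3|\,\psi\Big(\frac{\pi_i-\pi_u}{|\omega_i-3|}\Big)\ge g\,\psi\Big(\frac{\pi_u}3\Big)-1.\tag{12}$$
Both inequalities become strict when $\pi_u$ is replaced by 3. Subtracting them then yields
$$\sum_i\alpha_i\big(\varphi_{\omega_i}(\pi_i)-3\big)<0.\tag{13}$$

   Put $\delta=\max_{i\ne0}|\pi_i-\omega_i|$ and $\xi=|\pi_0-2|$. For small $\theta$, relations (8), (9) and (13) give $\delta\le C\sqrt\theta\min(1,\xi)$. Since $1-\psi(t)\le\min(1,|1-t|)$ for $t\ge0$, relation (11) gives
$$g\big(\psi(\pi_u/3)-1\big)\le g\delta+\theta\min(2,\xi).$$
Consequently
$$0<\delta+\zeta\le C\sqrt\theta\,\min(1,\xi).\tag{14}$$

   Each equation node of the core sends $b_i+O(\delta+\zeta)$ to the terminals, and so receives the same amount. The slack nodes are entries with a single link, so their flows are nonnegative. Proposition 4.2(c) gives a $C(\delta+\zeta)$-solution. Proposition 4.1(b) then gives $|\pi_*-9|\le C(\delta+\zeta)$.

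   Equation (10) holds at $(\pi_*,\pi_0,\pi_u)=(9,2,3)$. If $\pi_0-2>\max(|\pi_*-9|,\zeta)$, its left side is below 1 and its right side is above 1. The opposite deviation is excluded in the same way. Therefore
$$\xi\le\max(|\pi_*-9|,\zeta)\le C(\delta+\zeta)\le C\sqrt\theta\,\xi .$$
Since $\xi>0$ by (14), this is impossible for small $\theta$. □

The violation in step 3 is extremely small. The same network shows that NP-hardness survives a fixed tolerance.

**Theorem 5.4.** *There is $\nu>0$, depending only on $r$, with the following property. Given a booking with a single exit $z$ and a node $u$, it is NP-hard to distinguish whether the maximum of $\pi_u-\pi_z$ over all nominations equals $3$ or is below $3-\nu$. This maximum thus has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

**Proof.** Consider 3-CNF formulas in which each variable occurs in at most five clauses. For some $\nu_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fraction at least $\nu_0$ of the clauses (Feige, 1998).

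Using the blocks of Proposition 4.1, represent a variable by an unknown $x$ with $0\le x\le2\eta$ and $\gamma(x)=\eta x$. For a small fixed rational $\eta$, the solutions are $0$ and one number in $(0.9\eta,1.1\eta)$. Represent the two literals by $x$ and $\eta-x$. Require the literals of each clause to have sum at least $\eta/2$. Build the network of Theorem 5.3 on this system, omitting $w_0$.

By (8) and (13), every nomination has $\pi_u\le3$. A satisfying assignment gives $\pi_u=3$. Now suppose that $\pi_u\ge3-\nu$. Relations (11) and (12), with Hölder continuity, give

$$\sum_i\alpha_i\big(\varphi_{\omega_i}(\pi_i)-3\big)\le C\nu^\beta\sum_i\alpha_i .$$

Fix a small $\delta_1>0$ and take $\nu\le\delta_1$. By (8), a fraction at most $C\nu^\beta/\delta_1^2$ of the equation nodes lie farther than $\delta_1$ from their levels.

A clause and its variables use boundedly many equations, and each equation serves at most five clauses. Suppose that all the equation nodes of a clause and its variables are within $\delta_1$ of their levels. Proposition 4.2(c), applied to this subsystem, shows that rounding each $x$ to the nearer solution satisfies the clause. For small $\nu$, the rounded assignment thus violates less than a fraction $\nu_0$ of the clauses. □

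## 6. Application to the operating cost function

We return to the function $Q(D)$ of the two-stage problem. In this section $r=2$, so a link of type $(f,\Delta)$ is a single pipe with $k=f^2/\Delta$. For this exponent, arithmetic can be represented exactly. A set is *semialgebraic over $\mathbb Q$* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients.

**Theorem 6.1.** *Let $S\subset[0,\infty)^m\times\mathbb R^n$ be compact and semialgebraic over $\mathbb Q$. There is a Weymouth network with rational data, one consumer and a common potential range, together with $m$ marked pipes of variable diameter, $n$ marked suppliers, and rationals $\lambda_j>0$ and $\mu_j$, such that the following holds. A feasible state with marked diameters $D$ and marked supplies $s_j=\lambda_jt_j+\mu_j$ exists if and only if $(D,t)\in S$.*

**Proof.**

1. Let $S'$ be the image of $S$ under $D_k\mapsto D_k^{5/2}$. It is compact and semialgebraic over $\mathbb Q$. By the finiteness theorem (Bochnak, Coste and Roy, 1998, Theorem 2.7.2), it has the form $\bigcup_i\bigcap_j\{P_{ij}\ge0\}$, with real algebraic coefficients. Replace each irrational coefficient by a new variable, fixed by its minimal polynomial and two rational bounds. Then $S'$ is the projection of a compact set of the same form with rational $P_{ij}$.

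   The zero set of
$$P=\prod_i\sum_j(P_{ij}-y_{ij}^2)^2$$
projects onto $S'$, and so does a bounded part of it. Evaluate $P$ by linear operations and squarings, using $4xy=(x+y)^2-(x-y)^2$. We obtain a system of rational linear equations and equations $x'=x^2$. Again, both its solution set and a bounded part of it project onto $S'$.

2. Here $I=[1/2,3/2]$. Given unknowns $A,B$, add unknowns $U,V,W$ and the equations
$$10U=9B-A,\qquad8V=9B+A,$$
$$5G(U)+4G(W)=9,\qquad4G(V)+4G(W)=9 .$$
They imply $25(1+U^2)=16(1+V^2)$. Since $16V^2-25U^2=9AB$, this means $AB=1$.

   At $A=B=1$ we have $U=4/5$, $V=5/4$ and $G(W)=9/4-\sqrt{41/32}$. This last value lies strictly between $G(1)$ and $G(3/2)$. By continuity, the equations can be solved in $I$ whenever $AB=1$ and $A$ is close to 1.

3. Represent each variable $x$ of step 1 by $X=1+\varepsilon x$, for a small rational $\varepsilon>0$. Linear equations remain linear. The equation $x'=x^2$ is equivalent to
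$$1-\Big[\frac12\Big(\frac1X+\frac1{2-X}\Big)\Big]^{-1}=\varepsilon(X'-1).$$
It is expressed by linear equations and three copies of step 2. For small $\varepsilon$, all inversions take place close to 1 on the bounded part found in step 1. We obtain a reduced system whose solutions project onto $\{\mathbf 1+\varepsilon x:x\in S'\}$. The projected unknowns $X_1,\dots,X_{m+n}$ occur only in linear equations.

4. Add an unknown $X_0$ with the equation $X_0=1$. For $k=1,\dots,m$, add to the core the equation
$$D_k^{5/2}X_0+\varepsilon^{-1}\bar X_k=\varepsilon^{-1},$$
which says that $X_k=1+\varepsilon D_k^{5/2}$. The link of $X_0$ in this equation is a pipe with coefficient $D_k^5$, and we mark it. No other datum depends on $D$.

   Attach terminals as in step 1 of Theorem 5.1. That argument did not use the simplicity of the system, so the feasible states correspond to its solutions. The node of $X_{m+j}$ has supply $\kappa_j(1+\varepsilon t_j)$, where $\kappa_j>0$ is the sum of its coefficients. We mark these $n$ suppliers. □

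For any instance of (2) with finite rational data, let $D$ range over a rational box. The feasible pairs of diameters and states form a compact set that is semialgebraic over $\mathbb Q$. On the box, $Q$ therefore has a compact domain, on which it is bounded, lower semicontinuous and semialgebraic over $\mathbb Q$. These are the only restrictions.

**Corollary 6.1.** *Let $q$ be a bounded lower semicontinuous function on a compact set $\Omega\subset[0,\infty)^m$, with graph semialgebraic over $\mathbb Q$. There is a Weymouth network with rational data whose operating cost, as a function of $m$ of its diameters, equals $q$ plus a constant on $\Omega$ and $+\infty$ elsewhere.*

**Proof.** Let $\bar q$ be a rational upper bound of $q$. Apply Theorem 6.1 to the compact set $\{(D,t):D\in\Omega,\ q(D)\le t\le\bar q\}$. Give the marked supplier the price $1/\lambda_1$, and all other nodes the price zero. □

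In particular, $Q$ can jump in the interior of its domain. The next corollary concerns generalized gradients and convex relaxations.

**Corollary 6.2.** *For Weymouth networks with rational data:*

*(a) every nonempty compact convex set $\Gamma\subset\mathbb R^m$ that is semialgebraic over $\mathbb Q$ is the Clarke generalized gradient of some $Q$, at a point near which $Q$ is Lipschitz;*

*(b) every positive real algebraic number is the only feasible diameter of one pipe in some network;*

*(c) there is a network for which the convex hull of the feasible supply vectors is not a linear image of the feasible set of any semidefinite program.*

**Proof.** For (a), take $q(D)=\max_{y\in\Gamma}y^T(D-\mathbf 1)$ on $[0,2]^m$. This convex function has subdifferential $\Gamma$ at $\mathbf 1$. For (b), let $\Omega$ be a single point.

For (c), apply Theorem 6.1 with $m=0$ to the image of $[0,1]^2$ under all nonconstant monomials of degree at most 6. Scheiderer (2018) proved that the convex hull of this set has no semidefinite representation. It is an affine image of the convex hull of the feasible supply vectors, and affine maps preserve semidefinite representability. □

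## 7. Conclusions

For every rational flow exponent greater than one, the transmission and reinforcement problems are $\exists\mathbb R$-complete and the booking problem is $\forall\mathbb R$-complete. Identical pipes and one pressure range suffice. For the Weymouth law, the generalized gradient of the operating cost can be a disc, so the description by finitely many optimal bases does not extend from the linearized model to the nonlinear one.

Our results on diameters concern networks in which some pipes already exist. They do not cover the design of a network in which every diameter is free. Planarity is obtained only for the transmission problem, and exact universality only for $r=2$. The exact complexity of bookings on planar networks is left open.

## References

- Abrahamsen, M., Adamaszek, A., & Miltzow, T. (2022). The art gallery problem is ∃ℝ-complete. *Journal of the ACM*, 69(1), Article 4.
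- Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.
- Bolte, J., Le, Q.-T., Pauwels, E., & Vaiter, S. (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.
- Boveroux, L., Carvalho, M., Lodi, A., & Louveaux, Q. (2026). On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.
- Calvert, B., & Keady, G. (1993). Braess's paradox and power-law nonlinearities in networks. *Journal of the Australian Mathematical Society, Series B*, 35, 1–22.
- Collins, M., Cooper, L., Helgason, R., Kennington, J., & LeBlanc, L. (1978). Solving the pipe network analysis problem using optimization techniques. *Management Science*, 24(7), 747–760.
- De Wolf, D., & Smeers, Y. (1996). Optimal dimensioning of pipe networks with application to gas transmission networks. *Operations Research*, 44(4), 596–608.
- De Wolf, D., & Smeers, Y. (2000). The gas transmission problem solved by an extension of the simplex algorithm. *Management Science*, 46(11), 1454–1465.
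- De Wolf, D., & Smeers, Y. (2021). Generalized derivatives of the optimal value of a linear program with respect to matrix coefficients. *European Journal of Operational Research*, 291(2), 491–496.
- Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 634–652.
- Groß, M., Pfetsch, M. E., Schewe, L., Schmidt, M., & Skutella, M. (2019). Algorithmic results for potential-based flows: Easy and hard cases. *Networks*, 73(3), 306–324.
- Groß, M., Pfetsch, M. E., & Skutella, M. (2018). On the complexity of instationary gas flows. *Operations Research Letters*, 46. arXiv:1708.08748.
- Jeronimo, G., Perrucci, D., & Tsigaridas, E. (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23(1), 241–255.
- Labbé, M., Plein, F., & Schmidt, M. (2020). Bookings in the European gas market: Characterisation of feasibility and computational complexity results. *Optimization and Engineering*, 21, 305–334.
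- Labbé, M., Plein, F., Schmidt, M., & Thürauf, J. (2021). Deciding feasibility of a booking in the European gas market on a cycle is in P for the case of passive networks. *Networks*, 78(2), 128–152.
- Miltzow, T., & Schmiermann, R. F. (2024). On classifying continuous constraint satisfaction problems. *TheoretiCS*, 3.
- Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346, 527–543.
- Schaefer, M., & Štefankovič, D. (2024). Beyond the existential theory of the reals. *Theory of Computing Systems*, 68, 195–226.
- Scheiderer, C. (2018). Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2(1), 26–44.
- Thürauf, J. (2022). Deciding the feasibility of a booking in the European gas market is coNP-hard. *Annals of Operations Research*, 318, 591–618.
- Yates, D. F., Templeman, A. B., & Boffey, T. B. (1984). The computational complexity of the problem of determining least capital cost designs for water supply networks. *Engineering Optimization*, 7(2), 143–155.
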